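# Sharp Critical Exponents for Robust Control Design at the Multiplicative Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust controller can be designed by adding multiplicative noise to a discrete-time linear model and raising its variance until the generalized Riccati equation is about to lose its solution. We study this limit for controllable models with $n$ states, positive definite cost weights and a finite noise threshold. At distance $\varepsilon$ from the threshold, the optimal cost grows like $\varepsilon^{-\kappa}$ for a rational $\kappa\ge1$. If only the variances are raised, the largest possible $\kappa$ is exactly $3\cdot2^{n-2}$ for $n\ge2$. If the nominal matrices are scaled up as well, it is exactly $2n-1$. For every $n\ge4$ there is a model on which the true robustness margin of the first design tends to zero. For the second design, a single gain is always mean-square stabilizing at all levels below the threshold.

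## 1. Introduction

Random coefficients are a convenient way to describe doubt about a linear model, because the resulting control problem is still solved by a Riccati equation [5, 14]. This equation has a solution only while the variances stay below a critical level, a fact known as the *uncertainty threshold principle* [1, 10]. The threshold can be located by bisection over linear matrix inequalities [4].

Gravell, Mohajerin Esfahani and Summers [8] use the threshold as an operating point. Their Algorithm 1 raises the variances as far as possible and returns the Riccati gain. Their Algorithm 2 does the same while also scaling up the nominal matrices. We call these the *unscaled* and *scaled* designs. No Riccati solution exists at the threshold itself, so both searches must stop at some distance $\varepsilon$ below it.

This raises a **basic question**:

*How fast can the cost diverge as $\varepsilon\to0$, and what becomes of the controller?*

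Scalar problems can be solved explicitly [1, 10], but we know of no earlier determination of the rate for general multivariable systems. The closest recent work is that of Jia, Ni and Wang [9] on the best mean-square decay rate. They characterize that rate when a nonlinear eigenvalue problem has a positive definite solution. Otherwise they bound it by regularization, allowing that it may not be attained. Our large exponents arise when the normalized Riccati solution has a singular limit.

Repeated squaring is familiar in semidefinite programming from Khachiyan's example, its analysis by Pataki and Touzov [11], and Sturm's error bounds [13]. Our examples use that mechanism. Those results concern a fixed linear matrix inequality, whereas here the noise level multiplies the unknown matrix.

For a controllable nominal pair, positive definite weights and a finite threshold, we prove the following.

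- The largest exponent of the unscaled design is $3\cdot2^{n-2}$ for $n\ge2$, whatever the numbers of inputs and noises. Every rational number at least one occurs in some dimension (Theorem 3.1).
- The largest exponent of the scaled design is $2n-1$ (Theorem 4.1). At either threshold, the optimal $T$-step cost is $O(T^{2n-1})$, and this is sharp (Corollary 4.2).
- The best mean-square decay rate over static gains is always attained (Theorem 4.3).
- Under an irreducibility condition, the exponent is one and the gain converges to a limit independent of the cost weights (Theorem 5.1). Without that condition, the unscaled design can lose its entire robustness margin (Theorem 5.2).

Section 2 sets up the problem, Sections 3 and 4 treat the two designs, and Section 5 studies their controllers. Section 6 gives numerical examples and Section 7 concludes.

## 2. Problem formulation

Consider
$$
x_{t+1}=\Big(A+\sum_i\gamma_{ti}A_i\Big)x_t+\Big(B+\sum_j\delta_{tj}B_j\Big)u_t,
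$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $(A,B)$ controllable. The finitely many noises are white, centered and mutually independent. The stage cost is $w^*Ww$, where $w=(x,u)$, $W=\operatorname{diag}(Q,R)\succ0$, and $^*$ denotes conjugate transpose.

Fix weights $\theta_i,\phi_j>0$. At level $z\ge0$, the unscaled design uses variances $z\theta_i$ and $z\phi_j$. The scaled design also multiplies the entire right-hand side by $\sqrt{1+\sigma z}$, where $\sigma=\sum\theta_i+\sum\phi_j$. We set $\sigma=0$ for the unscaled design.

Put $J=[I\ \ 0]$ and $G_0=[A\ \ B]$. Let $G_1,G_2,\dots$ list the matrices $\sqrt{\theta_i}\,[A_i\ \ 0]$ and $\sqrt{\phi_j}\,[0\ \ B_j]$, and define
$$
\mathcal N(S)=\sum_{i\ge1}G_i^*SG_i,\qquad \mathcal T_z(S)=G_0^*SG_0+z\mathcal N(S). \tag{1}
$$
Under either design, the conditional expectation of $x_{t+1}^*Sx_{t+1}$ is $(1+\sigma z)\,w_t^*\mathcal T_z(S)w_t$.

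Our induction needs more general data. A *system* is any map $\mathcal T(S)=\sum_iG_i^*SG_i$ given by finitely many real or complex $n\times(n+m)$ matrices. For a gain $K$, write
$$
\Gamma_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad \mathcal L_K(S)=\Gamma_K^*\mathcal T(S)\Gamma_K .
$$
The gain is mean-square *stabilizing* if $\rho(\mathcal L_K)<1$. We use the Lyapunov criterion [4]: $\rho(\mathcal L_K)<r$ if and only if $\mathcal L_K(P)\prec rP$ for some $P\succ0$.

The generalized algebraic Riccati equation (GARE) is
$$
x^*Px=\min_u\,w^*\big(W+\mathcal T(P)\big)w\qquad\text{for all }x. \tag{2}
$$
Iterating its right-hand side from $P_0=0$ gives the optimal $T$-step cost matrices $P_T$. Call a nonzero $S\succeq0$ an *obstruction* if $J^*SJ\preceq\mathcal T(S)$. The following facts are standard.

**Lemma 2.1.**

(a) Stabilizability, absence of obstructions, and existence of a solution $P\succeq0$ of (2) are equivalent. The solution $P[\mathcal T]$ is then unique, it satisfies $P[\mathcal T]\succeq Q$, and its minimizing gain is stabilizing.

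(b) If $\mathcal T$ is stabilizable, $S$ is Hermitian, $c\ge0$ and $J^*SJ\preceq cW+\mathcal T(S)$, then $S\preceq cP[\mathcal T]$.

(c) Write $\mathcal T'\le\mathcal T$ if $\mathcal T'(S)\preceq\mathcal T(S)$ for all $S\succeq0$. If this holds and $\mathcal T$ is stabilizable, then so is $\mathcal T'$, and $P[\mathcal T']\preceq P[\mathcal T]$.

*Proof.* An obstruction satisfies $S\preceq\mathcal L_K^t(S)$ for all $K$ and $t$, which rules out stabilization. The iterates $P_T$ increase and satisfy $J^*P_TJ\preceq W+\mathcal T(P_T)$. If they are unbounded, a limit point of $P_T/\|P_T\|$ is an obstruction. Otherwise they converge to a solution of (2).

Any solution $P\succeq0$, with minimizing gain $K$, satisfies $P=\Gamma_K^*W\Gamma_K+\mathcal L_K(P)$. Hence $K$ is stabilizing and $P=\sum_t\mathcal L_K^t(\Gamma_K^*W\Gamma_K)$. Iterating $S\preceq c\Gamma_K^*W\Gamma_K+\mathcal L_K(S)$ proves (b). Uniqueness and (c) follow. ∎

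For either design, the stabilizable levels form an interval $[0,z_\star)$ with $z_\star>0$. **We assume throughout that $z_\star<\infty$.** Let $P(z)$ and $K(z)$ be the GARE solution and its gain, and put $\varepsilon=z_\star-z$. Constants $c,C>0$ may change from line to line. They depend on the problem data but not on $z$, and estimates are meant for small $\varepsilon$.

By uniqueness, $P(z)$ is semialgebraic in $z$. A real semialgebraic function of $\varepsilon$ either vanishes for all small $\varepsilon>0$ or is asymptotic to a nonzero multiple of a rational power of $\varepsilon$ [2]. (Bewley and Kohlberg [3] used such expansions for discounted games.) This justifies the following definition.

**Definition 2.2.** The *critical exponent* is the rational number $\kappa$ for which $\|P(z)\|\sim c\,\varepsilon^{-\kappa}$.

By Lemma 2.1(b), changing $W$ changes $P(z)$ by at most constant factors in the semidefinite order. Thus $\kappa$ does not depend on $Q$ or $R$. Applying Lemma 2.1(b) at level $z$ to an obstruction $S$ at level $z_\star$ gives $S\preceq C\varepsilon P(z)$, so $\kappa\ge1$.

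### 2.1 Quotient systems and monotone families

A subspace $V$ is *invariant* if there is a linear map $F$ on $V$ such that $G_i(v,Fv)\in V$ for all $v\in V$ and all $i\ge0$. Write
$$
x=\hat x+v\quad(\hat x\perp V,\ v\in V),\qquad u=\hat u+Fv,\qquad \hat w=(\hat x,\hat u).
$$
Then
$$
G_iw=\underbrace{\hat G_i\hat w}_{\in V^\perp}+\underbrace{D_iv+E_i\hat w}_{\in V},\qquad D_iv=G_i(v,Fv). \tag{3}
$$
The matrices $\hat G_i$ define the *quotient system*, whose objects carry hats. An obstruction for the quotient, extended by zero on $V$, is an obstruction for the original system. Quotients therefore inherit stabilizability.

The next lemma shows that the cheapest directions of $P(z)$ can be replaced by a fixed subspace.

**Lemma 2.3.** Let $P(\varepsilon)\succ0$ be semialgebraic and nondecreasing as $\varepsilon\downarrow0$. Then $X=\lim\lambda_{\min}(P)P^{-1}$ exists, and
$$
v^*Pv\le C\lambda_{\min}(P)|v|^2\qquad\text{for all }v\in\operatorname{ran}X .
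$$

*Proof.* Bounded semialgebraic functions have limits, so $X$ exists. For $v\ne0$, define $a(v)$ by $v^*Pv\asymp\varepsilon^{-a(v)}$. The sets $\{v:a(v)\le a\}\cup\{0\}$ are nested subspaces. Choose an orthonormal basis $(e_j)$ adapted to them, and put $\Lambda=\operatorname{diag}(a(e_j))$.

The matrix $\varepsilon^{\Lambda/2}P\varepsilon^{\Lambda/2}$ is bounded, so it converges to some $M\succeq0$. By the choice of basis, $v^*Mv>0$ for every eigenvector $v$ of $\Lambda$.

The inequality $P(\varepsilon/2)\succeq P(\varepsilon)$ gives $2^{\Lambda/2}M2^{\Lambda/2}\succeq M$. Hence $\ker M$ is invariant under $2^{-\Lambda/2}$. If it were nonzero, it would contain an eigenvector of $\Lambda$. Therefore $M\succ0$, and
$$
c\,\varepsilon^{-\Lambda}\preceq P\preceq C\varepsilon^{-\Lambda}.
$$
It follows that $\operatorname{ran}X$ is the lowest eigenspace of $\Lambda$, and the claim holds. ∎

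## 3. Critical exponents via invariant subspaces

This section concerns the unscaled design.

### 3.1 Scalar case

Two scalar problems show the mechanism. The system $x^+=\gamma x$ has cost $1/(1-z)$, a simple pole. The noiseless integrator $x^+=x+u$ with weights $q,r$ has GARE $p^2=q(r+p)$, so $p\sim\sqrt{qr}$ as $r/q\to\infty$. In higher dimensions, noise can make the effective weights $q$ and $r$ depend on the costs of other states. Poles and square roots can then be composed in a loop.

### 3.2 Multivariate case

Put $\kappa_1=1$ and $\kappa_n=3\cdot2^{n-2}$ for $n\ge2$.

**Theorem 3.1.** The unscaled design with $n$ states satisfies $1\le\kappa\le\kappa_n$. The upper bound is attained for every $n$. Every rational number at least one is the critical exponent of some model.

The upper bound follows from a statement suited to induction.

**Proposition 3.2.** Let $\mathcal T_z$ have the form (1), with arbitrary complex matrices $G_i$. Suppose it is stabilizable for all $z<\bar z$, where $0<\bar z<\infty$. Then
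$$
\|P(z)\|\le C(\bar z-z)^{-\kappa_n}.
$$
If $G_0=0$ or $m=0$, the exponent can be replaced by $2n-1$.

Until the end of its proof, put $\varepsilon=\bar z-z$ and take $W=I$. Call an input $u\ne0$ *idle* if $G_i(0,u)=0$ for all $i\ge0$. Restricting to the orthogonal complement of the idle inputs does not change $P(z)$, so we assume there are none.

The first lemma extracts an invariant subspace from degenerating Lyapunov matrices. Related limiting arguments are used for the joint spectral radius [6]. It holds over both $\mathbb R$ and $\mathbb C$, with or without idle inputs.

**Lemma 3.3.** Suppose $z_k\to\bar z>0$, $r_k\to r$, $P_k\succ0$, and
$$
\Gamma_{K_k}^*\mathcal T_{z_k}(P_k)\Gamma_{K_k}\preceq r_kP_k,\qquad \lambda_{\min}(P_k)P_k^{-1}\to X .
$$
Then $V=\operatorname{ran}X$ is nonzero and invariant. The map $F$ can be chosen so that, with $Y=(X|_V)^{-1}$,
$$
D_0^*YD_0+\bar z\sum_{i\ge1}D_i^*YD_i\preceq rY. \tag{4}
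$$

*Proof.* We have $\|X\|=1$, so $V\ne0$. Put
$$
Z_k=(\lambda_{\min}(P_k)P_k^{-1})^{1/2},\qquad Z=X^{1/2},\qquad M_{ik}=Z_k^{-1}G_i\Gamma_{K_k}Z_k .
$$
The hypothesis says that $M_{0k}^*M_{0k}+z_k\sum_{i\ge1}M_{ik}^*M_{ik}\preceq r_kI$. Along a subsequence, $M_{ik}\to M_i$ for every $i$.

For each $k$, the simultaneous equations
$$
G_i\begin{bmatrix}Z_k\\U\end{bmatrix}=Z_kM_{ik}\qquad(i\ge0)
$$
have the solution $U=K_kZ_k$. The linear map acting on $U$ is fixed and has closed range. Hence the limiting equations, with $Z$ and $M_i$, also have a solution $U$.

Set $F=U(Z|_V)^{-1}$ and let $\Pi$ be the orthogonal projection onto $V$. For $v=Zy$ with $y\in V$, we get $G_i(v,Fv)=Z\Pi M_iy\in V$. Moreover $v^*Yv=|y|^2$ and $(D_iv)^*Y(D_iv)=|\Pi M_iy|^2$. This proves (4). ∎

A *marginal mode* is a vector $w_0=(v,u_0)$ with $|v|=1$ such that
$$
G_0w_0=\zeta v\ \text{ for some }|\zeta|=1,\qquad G_iw_0=0\ \text{ for }i\ge1 .
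$$
It describes an undamped motion that excites no noise. The line spanned by $v$ is invariant. The induction splits according to whether such a mode exists.

**Lemma 3.4.** Suppose there is a marginal mode, and let $\hat P$ belong to the quotient by $\operatorname{span}v$, with $\hat P=0$ if $n=1$. Then
$$
\lambda_{\min}(P(z))\le C\|P(z)\|^{1/2},\qquad \|P(z)\|\le C\big(1+\|\hat P(z)\|\big)^2 .
$$

*Proof.* Put $L=\|P\|\ge1$. By (2),
$$
H=I+\mathcal T_z(P)-J^*PJ\succeq0 .
$$
We have $\|H\|\le CL$ and $w_0^*Hw_0=|w_0|^2$. Therefore $|Hw_0|^2\le\|H\|\,w_0^*Hw_0\le CL$. On the other hand,
$$
Hw_0=w_0+\zeta(G_0-\zeta J)^*Pv .
$$
The matrix $G_0-\zeta J$ has full row rank, because $(G_0-\zeta J)\Gamma_K$ is invertible for any stabilizing $K$. Hence $|Pv|\le C\sqrt L$, which gives the first claim.

Let $S$ be the compression of $P$ to $v^\perp$, extended by zero. Then $\|P-S\|\le C\sqrt L$, so
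$$
J^*SJ\preceq C\sqrt L\,I+\mathcal T_z(S).
$$
Restrict this to $x\perp v$ and apply Lemma 2.1(b) to the quotient. We obtain $\|S\|\le C\sqrt L\,\|\hat P\|$, and thus $L\le C\sqrt L\,(1+\|\hat P\|)$. ∎

**Lemma 3.5.** Suppose there is no marginal mode. Then $\lambda_{\min}(P(z))\le C/\varepsilon$. Moreover, either $\|P(z)\|\le C/\varepsilon$, or there is a fixed nonzero proper invariant subspace whose quotient satisfies
$$
\|P(z)\|\le C\varepsilon^{-2}\|\hat P(z')\|,\qquad z'=z+\varepsilon/2 .
$$

*Proof.* **Step 1: the smallest eigenvalue.** We claim that some Hermitian $Y_0$ and real $b$ satisfy
$$
G_0^*Y_0G_0-J^*Y_0J+b\,\mathcal N(I)\succeq I. \tag{5}
$$
We follow Rantzer's proof of the Kalman–Yakubovich–Popov lemma [12]. If (5) is infeasible, separation gives a nonzero matrix $\Xi\Xi^*$, with $\Xi$ of full column rank, that is orthogonal to every possible left-hand side. This means
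$$
(G_0\Xi)(G_0\Xi)^*=(J\Xi)(J\Xi)^*,\qquad G_i\Xi=0\quad(i\ge1).
$$
Thus $G_0\Xi=J\Xi U$ for a unitary $U$. For an eigenvector $y$ of $U$, the nonzero vector $\Xi y$ gives a marginal mode or an idle input. Both are excluded, so (5) holds.

Put $\eta=\lambda_{\min}(P)$. Combining (2) and (5) gives
$$
\mathcal T_{z'}(P+Y_0)-J^*(P+Y_0)J\succeq\big(\varepsilon\eta/2-b-\bar z\|Y_0\|\big)\mathcal N(I).
$$
If the scalar factor is negative, then $\eta\le C/\varepsilon$. Otherwise, Lemma 2.1(b) at level $z'$, with $c=0$, gives $P+Y_0\preceq0$. The same bound follows.

**Step 2: a stable subspace.** Apply Lemma 2.3 to $P(z)$, and Lemma 3.3 to the optimal gains with $r_k=1$. We obtain a fixed invariant subspace $V\ne0$ that satisfies (4) with $r=1$, and
$$
v^*Pv\le C\varepsilon^{-1}|v|^2\qquad(v\in V). \tag{6}
$$
If $V$ is the whole space, we are done.

Otherwise, note that $\rho(D_0)<1$. Indeed, if $D_0v=\zeta v$ with $|v|=1$ and $|\zeta|\ge1$, then (4) forces $|\zeta|=1$ and $D_iv=0$ for $i\ge1$. The vector $(v,Fv)$ would be a marginal mode.

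**Step 3: comparison with the quotient.** Let $S$ be the compression of $P$ to $V^\perp$. Young's inequality with parameter $\varepsilon/(2z)$, together with (6), gives
$$
(\hat x+v)^*P(\hat x+v)\le\frac{z'}z\,\hat x^*S\hat x+C\varepsilon^{-2}|v|^2 .
$$
Apply this to the noise terms of (2) only. For every $w$,
$$
x^*Px\le(G_0w)^*P(G_0w)+z'\hat w^*\hat{\mathcal N}(S)\hat w+C\varepsilon^{-2}|w|^2. \tag{7}
$$

Let $\hat K$ be the optimal gain of the quotient at level $z'$. Run the noiseless dynamics $x_{t+1}=G_0w_t$ with $v_0=0$ and $\hat u_t=\hat K\hat x_t$. Then $\hat w_t$ decays geometrically, and $v_{t+1}=D_0v_t+E_0\hat w_t$. Since $D_0$ is fixed and stable, $x_t\to0$ and
$$
\sum_t|w_t|^2\le C\sum_t|\hat w_t|^2,
$$
with $C$ independent of $\hat K$. Summing (7) along this trajectory gives
$$
\hat x_0^*S\hat x_0\le\sum_t\hat w_t^*\big(\omega I+z'\hat{\mathcal N}(S)\big)\hat w_t=:\hat x_0^*S'\hat x_0,\qquad\omega=C\varepsilon^{-2}.
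$$
Since $S\preceq S'$,
$$
S'=\Gamma_{\hat K}^*\big(\omega I+\hat G_0^*S'\hat G_0+z'\hat{\mathcal N}(S)\big)\Gamma_{\hat K}
\preceq\Gamma_{\hat K}^*\big(\omega I+\hat{\mathcal T}_{z'}(S')\big)\Gamma_{\hat K}.
$$
Iteration yields $S\preceq S'\preceq\omega\hat P(z')$. Together with (6) and $\hat P\succeq I$, this proves the lemma. ∎

*Proof of Proposition 3.2.* For $n=1$, Lemmas 3.4 and 3.5 give $\|P\|\le C/\varepsilon$. Every quotient satisfies the hypothesis with the same $\bar z$. For $n\ge2$, the two lemmas and induction therefore give the exponent
$$
\max\{2\kappa_{n-1},\ \kappa_{n-1}+2\}=\kappa_n .
$$
If $G_0=0$, there is no marginal mode. The same holds if $m=0$, since $G_0$ is then stable. Both conditions pass to quotients, so only Lemma 3.5 is used, and the exponent is $2n-1$. ∎

### 3.3 Extremal systems

*Proof of Theorem 3.1.* It remains to construct the examples. The scalar model $x^+=u+\gamma x$ has $\kappa=1$. In both families below, $B=Q=R=I$, every noise has variance $z$, and $\varepsilon=1-z$.

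**The largest exponent.** For $n\ge2$, consider
$$
\begin{aligned}
x_1^+&=u_1+\gamma_1x_1-\textstyle\sum_{j=3}^n\delta_ju_j,\\
x_2^+&=u_2+\gamma_1(x_1+x_2),\\
x_j^+&=x_j+u_j+\gamma_{j-1}x_{j-1}\qquad(3\le j\le n).
\end{aligned} \tag{8}
$$
Seek a matrix $P$ with diagonal $p_1,\dots,p_n$ whose only other nonzero entries are $P_{12}=P_{21}$. With $p_{n+1}=0$, the GARE becomes
$$
\begin{gathered}
\varepsilon P_{12}=zp_2,\qquad \varepsilon p_1=1+\frac{z(1+z)}\varepsilon p_2,\qquad \varepsilon p_2=1+zp_3,\\
p_j^2=(1+zp_{j+1})(1+zp_1+p_j)\qquad(3\le j\le n).
\end{gathered} \tag{9}
$$

Fix $z<1$. Given $p_1$, the other equations determine $p_n,\dots,p_2$ successively as positive continuous functions that are $o(p_1)$ as $p_1\to\infty$. The intermediate value theorem then solves the equation for $p_1$. The leading $2\times2$ block of $P$ solves a stable Lyapunov equation with a positive definite source, so $P\succ0$. Since $p_1\ge1/\varepsilon$, the threshold is $z_\star=1$.

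As $z\to1$, downward induction in (9) gives
$$
p_j\sim p_1^{\,1-2^{j-n-1}}\qquad(3\le j\le n).
$$
The first line of (9) gives $p_1\sim2\varepsilon^{-3}(1+p_3)$. Hence $p_1^{\,2^{2-n}}\sim2\varepsilon^{-3}$.

The optimal inputs are $u_1=u_2=0$ and $u_j=-k_jx_j$, where $k_j=p_j/(1+zp_1+p_j)$. We conclude that
$$
\|P(z)\|\sim p_1\sim(2/\varepsilon^3)^{2^{n-2}},\qquad k_j\sim(\varepsilon^3/2)^{2^{j-3}}. \tag{10}
$$
In particular, $\kappa=3\cdot2^{n-2}$.

**Every rational exponent.** Let $n>b\ge1$ be integers, and take $A=\operatorname{diag}(1,\dots,1,0)$. Use the following noise directions:

- for the state, $e_ne_n^*$, $e_{n-b}e_n^*$, and $e_{j-1}e_j^*$ for $2\le j<n$;
- for the input, $e_{j+1}e_j^*$ for $1\le j<n$.

This pattern resembles the "mild" semidefinite program of [11].

The iterates $P_T$ are diagonal. If they were unbounded for some $z<1$, there would be a diagonal obstruction. With $s_0=0$, its entries would satisfy
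$$
s_j^2\le zs_{j-1}(s_j+zs_{j+1})\quad(j<n),\qquad \varepsilon s_n\le zs_{n-b}.
$$
These inequalities force every $s_j$ to vanish. So the GARE has a diagonal solution for $z<1$. With $p_0=0$, it satisfies
$$
p_j^2=(1+zp_{j-1})(1+zp_{j+1}+p_j)\quad(j<n),\qquad \varepsilon p_n=1+zp_{n-b}.
$$
Again $z_\star=1$.

Write $p_j\asymp\varepsilon^{-\tau_j}$ for $j\ge1$, and put $\tau_0=0$ and $d_j=\tau_j-\tau_{j-1}$. The equations give
$$
d_j=\max\{d_{j+1},0\}\quad(j<n),\qquad d_{n-b+1}+\dots+d_n=1 .
$$
Thus $d_n>0$ and every $d_j$ equals $1/b$. Hence $\kappa=n/b$. ∎

## 4. Critical exponents via auxiliary discounted systems

For either design, let $\mathcal T_\star=(1+\sigma z_\star)\mathcal T_{z_\star}$ be the system at the threshold. For $z<z_\star$,
$$
\frac z{z_\star}\,\beta(z)\,\mathcal T_\star\le(1+\sigma z)\mathcal T_z\le\beta(z)\,\mathcal T_\star,\qquad \beta(z)=\frac{1+\sigma z}{1+\sigma z_\star}. \tag{11}
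$$
The left inequality shows that the discounted system $\beta\mathcal T_\star$ is stabilizable for every $\beta<1$. As a family in $\beta$, it has the form (1) with $G_0=0$. Proposition 3.2 therefore gives
$$
\|P[\beta\mathcal T_\star]\|\le C(1-\beta)^{-(2n-1)}. \tag{12}
$$

**Theorem 4.1.** The scaled design with $n$ states satisfies $1\le\kappa\le2n-1$. The upper bound is attained for every $n$.

*Proof.* Since $\sigma>0$, the number $1-\beta(z)$ is a positive multiple of $\varepsilon$. The upper bound follows from (11), (12) and Lemma 2.1(c).

For sharpness, take $A=0$ and $B=Q=R=I$. Use one noise, with $\theta_1=1$ and $A_1$ a Jordan block of size $n$ and eigenvalue one. Then
$$
P(z)=\sum_t s^t(A_1^t)^*A_1^t,\qquad s=z(1+\sigma z).
$$
Since $\|A_1^t\|\asymp t^{n-1}$, its norm has order $(1-s)^{-(2n-1)}$. ∎

The same estimate describes the threshold itself.

**Corollary 4.2.** At the threshold of either design,
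$$
cT\le\|P_T\|\le CT^{2n-1}\qquad(T\ge1),
$$
and the exponent $2n-1$ is attained. Below the threshold, value iteration from zero needs at least $c\,\varepsilon^{-\kappa/(2n-1)}$ steps to reach norm $\|P(z)\|/2$.

*Proof.* Scale an obstruction so that $S\preceq Q$. Induction gives $P_T\succeq TS$.

For $T\ge2$, put $\beta=1-1/T$ and use the optimal gain of $\beta\mathcal T_\star$ for $T$ steps. This gives
$$
P_T\preceq\beta^{-(T-1)}P[\beta\mathcal T_\star]\preceq e\,P[\beta\mathcal T_\star],
$$
and (12) applies. The Jordan example with $s=1$ is sharp. The last claim follows because $P_T$ is nondecreasing in $z$. ∎

**Theorem 4.3.** For every system, $\inf_K\rho(\mathcal L_K)$ is attained, by a real gain if the data are real. Consequently, for the scaled design, a single gain is stabilizing at every level $z<z_\star$.

*Proof.* Let $r$ be the infimum, and use induction on $n$. Choose $r_k\downarrow r$, gains $K_k$ and matrices $P_k\succ0$ with $\mathcal L_{K_k}(P_k)\preceq r_kP_k$. Along a subsequence, Lemma 3.3 with $z_k=1$ gives an invariant subspace $V\ne0$ on which the second-moment map has spectral radius at most $r$.

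For every $r'>r$, the system $\mathcal T/r'$ is stabilizable, and so is its quotient. By induction, the quotient (if nonzero) has a gain $\hat K$ with spectral radius at most $r$.

The feedback $u=\hat K\hat x+Fv$ makes all closed-loop matrices in (3) block triangular. For any $r'>r$, take strict Lyapunov matrices at rate $r'$ for the two diagonal blocks, and multiply the one on $V$ by a small positive constant. Their direct sum proves $\rho(\mathcal L_K)<r'$. Hence $\rho(\mathcal L_K)=r$.

For $\mathcal T_\star$ we have $r\le1$. The last claim follows from (11), since $\beta(z)<1$ when $\sigma>0$. ∎

**Remark 4.4.** The unscaled design need not have such a gain. If one gain stabilized (8) for all $z<1$, the case $m=0$ of Proposition 3.2 would bound its cost by $C\varepsilon^{-(2n-1)}$. For $n\ge3$, this contradicts (10).

## 5. Consequences for the robust control design algorithms

Call a model *irreducible* if it has no idle inputs and its only real invariant subspaces are $0$ and $\mathbb R^n$.

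**Theorem 5.1.** For an irreducible model and either design, $\kappa=1$ and $K(z)$ converges. Its limit $K_\star$ is the unique real minimizer of $\rho(\mathcal L_K)$ for $\mathcal T_\star$. In particular, $K_\star$ does not depend on $Q$ or $R$.

*Proof.* Apply Lemma 3.3 with $r_k=(1+\sigma z_k)^{-1}$. Irreducibility gives $X\succ0$, so
$$
P(z)/\lambda_{\min}(P(z))\to P_\star:=X^{-1}.
$$
Thus $\lambda_{\min}(P)\asymp\|P\|\to\infty$. For the unscaled design, Lemma 3.4 now excludes marginal modes, and Lemma 3.5 gives $\kappa=1$. For the scaled design, apply the eigenvalue bound of Lemma 3.5 to $\beta\mathcal T_\star$ and use (11).

The input block $R_\star$ of $\mathcal T_\star(P_\star)$ is positive definite, since no input is idle. Dividing (2) by $\lambda_{\min}(P)$ shows that $K(z)$ has a limit $K_\star$, and that
$$
\mathcal L_K(P_\star)-P_\star=(K-K_\star)^*R_\star(K-K_\star)\qquad\text{for all }K .
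$$

A positive map on matrices has a nonzero positive semidefinite eigenvector for its spectral radius [7]. Let $\Sigma$ be such an eigenvector, taken real, for the adjoint of $\mathcal L_K$. Its range is invariant under all closed-loop matrices, so $\Sigma\succ0$. Taking traces gives
$$
(\rho(\mathcal L_K)-1)\operatorname{tr}(\Sigma P_\star)=\operatorname{tr}\big(\Sigma(K-K_\star)^*R_\star(K-K_\star)\big).
$$
Hence $\rho(\mathcal L_K)\ge1$, with equality exactly at $K=K_\star$. ∎

For reducible models, approaching the threshold can be harmful. Define the *robustness margin* of a nominally stabilizing gain $K$ as the supremum of those $y$ for which
$$
\rho\Big(A+BK+\sum_i\mu_iA_i+\sum_j\nu_jB_jK\Big)<1
$$
for all constants $0\le\mu_i\le y\theta_i$ and $0\le\nu_j\le y\phi_j$. This is the quantity that Algorithm 1 of [8] aims to make large.

**Theorem 5.2.** Consider the unscaled design.

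(a) Every model satisfies
$$
1-\rho(A+BK(z))\ge c\,\|P(z)\|^{-1/2}\ge c\,\varepsilon^{\kappa_n/2}.
$$
For (8) with $n\ge3$, all three quantities have order $\varepsilon^{3\cdot2^{n-3}}$.

(b) For (8) with $n\ge4$, the robustness margin of $K(z)$ is $O\big(\varepsilon^{3(2^{n-3}-1)/n}\big)$, and so tends to zero. The fixed gain $K=-A$ has margin at least $1/(n-1)$.

*Proof.* (a) Let $(A+BK)v=\lambda v$ with $|v|=1$, where $K=K(z)$. Put
$$
w=\Gamma_Kv,\qquad M=W+z\mathcal N(P),\qquad h=w^*Mw\ge c .
$$
The matrix $W+\mathcal T_z(P)-J^*PJ$ is positive semidefinite, and its quadratic form vanishes at $w$. It therefore annihilates $w$, which gives
$$
(J^*-\lambda G_0^*)Pv=Mw,\qquad h=(1-|\lambda|^2)\,v^*Pv .
$$
By controllability and compactness, $J^*-\lambda G_0^*$ is uniformly injective for $|\lambda|$ near one. For such $\lambda$, we have $|Pv|\le C|Mw|\le C\sqrt{\|P\|h}$. Hence $1-|\lambda|^2\ge c\sqrt{h/\|P\|}$, which proves the bound. Sharpness follows from (10), since $1-k_n$ is a closed-loop eigenvalue.

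(b) Replace every noise in (8) by the constant $y>0$. The closed-loop matrix is entrywise nonnegative. It dominates the matrix with diagonal $(0,0,1-k_3,\dots,1-k_n)$, subdiagonal entries $y$, and $(1,n)$ entry $yk_n$. That matrix has characteristic polynomial
$$
\lambda^2\prod_{j=3}^n(\lambda-1+k_j)-y^nk_n ,
$$
which has a root at least one when $y^n\ge k_3\cdots k_{n-1}$. The spectral radius is monotone on nonnegative matrices, so the margin is at most $(k_3\cdots k_{n-1})^{1/n}$. Now use (10).

For $K=-A$, perturbations of size at most $y$ give a matrix whose absolute row sums are at most $(n-1)y$. ∎

Part (b) is consistent with the sufficient stability conditions of [8]. It shows that any valid certificate for these gains must collapse too.

**Remark 5.3.** The gain can also diverge, under both designs. Take $Q=I$, $R=I$, $\theta_1=1$ and the controllable model
$$
x^+=(u_1,\ x_1,\ u_2)+\gamma\,(x_1,\ x_2,\ x_2+x_3).
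$$
Put $s=1+\sigma z$ and $a=sz$, so that the threshold is $a=1$. The GARE gives $P_{12}=P_{13}=0$, $P_{33}=(1-a)^{-1}$ and $P_{23}=a(1-a)^{-2}$. Thus
$$
u_2=-\frac{sP_{23}}{1+sP_{33}}\,x_1,
$$
and this gain has order $1/\varepsilon$.

## 6. Numerical examples

The values below follow from exact formulas and inequalities.

**The inverted pendulum.** The example in [8] has
$$
A=\begin{bmatrix}1&0.1\\0.5&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad A_1=e_2e_1^*,\qquad\theta_1=1 .
$$
The only line invariant under $A_1$ is spanned by $e_2$, and $Ae_2+Bu$ never lies on it. The model is therefore irreducible.

Put $s=1+\sigma z$. Since the noise has rank one, $K$ is stabilizing exactly when $\sqrt s\,(A+BK)$ is stable and
$$
sz\sum_{t\ge0}s^t\big(e_1^*(A+BK)^te_2\big)^2<1 .
$$
The term $t=1$ contributes $s^2z/100$ for every gain. The deadbeat gain $[-105\ \ {-20}]$ makes every other term vanish. The threshold is thus given by $s^2z=100$. By Theorem 5.1, both designs converge to the deadbeat gain for every choice of $Q,R\succ0$.

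| Design | Threshold $z_\star$ | Limiting gain | Gain reported in [8] |
|---|---|---|---|
| Unscaled | $100$ | $[-105\ \ {-20}]$ | $[-103.87\ \ {-19.85}]$ |
| Scaled | $4$ | $[-105\ \ {-20}]$ | $[-104.52\ \ {-19.94}]$ |

The two reported controllers therefore approximate the same limit.

**The extremal chain.** The effects in (8) appear well before the threshold. For $n\ge3$, put $s_j=p_j/(z^2p_1)$. Equations (9) imply
$$
s_3\le\frac{\varepsilon^3}{z^4(1+z)},\qquad s_{j+1}\le s_j^2\quad(3\le j<n),\qquad p_1\ge s_n^{-2},\qquad k_n\le s_n .
$$
With $n=6$ and $z=0.9$, we get $s_3<1/1246$. At 90% of the threshold variance, $\|P\|$ already exceeds $10^{49}$, and a nominal closed-loop pole lies within $10^{-24}$ of the unit circle.

## 7. Conclusion and Future Work

For irreducible models, the cost of each design has a simple pole at the threshold, and the gain has a limit that ignores the cost weights. In the worst case the designs differ sharply. Raising only the variances permits the exponent $3\cdot2^{n-2}$ and can destroy the robustness margin. Scaling the nominal matrices as well removes the marginal modes responsible for the doubling, and lowers the worst exponent to $2n-1$.

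We have not determined the sharp growth rate of the gain, or how the constants deteriorate as an irreducible model approaches a reducible one. Continuous time also needs a separate analysis, because the compactness argument in Lemma 3.3 does not apply directly there.
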